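# Trading Latent Variables for Depth: The Expressive Power of Smooth Energy-based Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which score functions a smooth energy-based latent variable model (EBLVM) can represent when its posterior is well conditioned. We consider visible variables in a cube, non-uniform circuits of polynomial size and inverse-polynomial accuracy, and we measure depth up to polylogarithmic factors. EBLVMs with an energy of depth $D$ and a strongly log-concave posterior of condition number $\kappa$ represent exactly the same scores as fully visible models of depth $D\sqrt\kappa$. If $\kappa$ only bounds the log-Sobolev constant, the equivalent depth is $D\kappa$. With a bounded Poincaré constant, an energy of polylogarithmic depth already represents every smooth fully visible model of polynomial size. These equalities are unconditional. The main step stores the transcript of a deep computation in the latent space through a list-decodable code. Consequently, in the worst case, a variational estimate of the score cannot be substantially shallower than parallel Langevin dynamics from a cold start, unless all circuits of that depth can be made shallower.

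## 1 Introduction

An energy-based model (EBM) has a density proportional to $e^{-U(v)}$. An energy-based latent variable model (EBLVM) has a joint density proportional to $e^{-\mathcal E(v,h)}$, where only $v$ is observed. Its *score function* is a posterior expectation:

$$\nabla_v\log p(v)=-\mathbb E_{p(h|v)}\big[\nabla_v\mathcal E(v,h)\big].\tag{1}$$

Bao et al. (2021) replace the posterior in Eq. (1) by a variational one, which gives the estimate VaES. Under boundedness and Stein-factor assumptions, they bound its bias by the square root of the KL or Fisher divergence between the two posteriors. Their motivation is expressive power: in their experiments an EBLVM outperforms an EBM of similar structure. The price is an inner loop of variational updates and Langevin corrections.

This leaves two questions open. First, do latent variables still add expressive power when the posterior is regular enough for inference to be reliable, and if so, how much? Second, can a better inference network remove the inner loop?

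In this paper, we answer the first question up to polylogarithmic factors in depth. We study smooth models on a cube with non-uniform circuits of polynomial size, and we compare scores uniformly at inverse-polynomial accuracy (see Sec. 2.1). The latent variables are scaled so that $\|\nabla_h^2\mathcal E\|\le1$. EBLVMs with an energy of depth $D$ then represent the same scores as the following EBMs (see Theorem 3).

| Assumption on every posterior | Depth of the equivalent EBMs |
|---|---|
| Strongly log-concave, condition number $O(\kappa)$ | $D\sqrt\kappa$ |
| Log-Sobolev constant $O(\kappa)$ | $D\kappa$ |
| Poincaré constant $O(1)$, or polynomial | unrestricted |
| Fisher-divergence bias bound with a polynomial constant | unrestricted |

One direction follows from known results on Langevin dynamics and its parallel simulation (see Sec. 2.3). Our main contribution is the other direction, which turns an arbitrary deep EBM into a shallow EBLVM with a well-conditioned posterior (see Sec. 2.2). Oracle lower bounds do not give this, because they hide directions that an explicit energy would have to contain. We use directions that a shallow circuit can *recognize* without being able to compute them in advance.

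The same construction addresses the second question. A general way to estimate these scores in substantially smaller depth would speed up every circuit of the corresponding depth (see Sec. 4). In the log-Sobolev and Poincaré cases, this holds even when every posterior is nearly an isotropic Gaussian.

## 2 Method

### 2.1 Smooth Models and Their Depth

All objects are sequences indexed by $n\ge2$. We write $\mathrm{poly}$ for $n^{O(1)}$, $\tilde O(D)$ for $D\log^{O(1)}n$, and $C$ for absolute constants. Dimensions and finite parameters such as $D,\kappa,T$ lie between $1$ and $\mathrm{poly}$.

A *circuit* is a non-uniform Boolean circuit of fan-in two and polynomial size. Numbers are stored in fixed point with $O(\log n)$ bits. A fixed-point neural network of polynomial size with $L$ layers is a circuit of depth $\tilde O(L)$, and Boolean gates are ReLU units. So depth is the number of layers, up to logarithms.

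**Definition 1.** A map *has depth $D$* if, for every constant $c$, some circuit of depth $\tilde O(D)$ evaluates it within $n^{-c}$ at all points of its domain whose coordinates have $\lceil c\log n\rceil$ bits on each side of the binary point. The exponents in size and depth may depend on $c$. Depth $\infty$ means that only the size is restricted.

**Definition 2.** A *smooth EBM* is a function $U\in C^2([0,1]^d)$ whose value, gradient and Hessian are bounded by $\mathrm{poly}$. A *smooth EBLVM* is a function $\mathcal E\in C^2([0,1]^d\times\mathbb R^m)$ such that:

- $|\mathcal E(0,0)|$, $\|\nabla\mathcal E(0,0)\|$ and $\sup\|\nabla^2\mathcal E\|$ are at most $\mathrm{poly}$;
- $\|\nabla_h^2\mathcal E\|\le1$, which fixes the unit of $h$;
- every posterior $p(h|v)$ exists, and $\sup_v\mathbb E_{p(h|v)}\|h\|^2\le\mathrm{poly}$.

The depth of a model is the depth of its energy.

The moment bound justifies the differentiation under the integral in Eq. (1). An energy and its gradient have the same depth, by parallel finite differences in one direction and Riemann sums in the other.

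Let $\mathcal D_F(q\|\nu)=\frac12\mathbb E_q\|\nabla\log(q/\nu)\|^2$ be the Fisher divergence.

**Definition 3.** A smooth EBLVM satisfies one of the following conditions *with constant $\kappa$* if it holds for $\nu=p(\cdot|v)$ at every $v$.

- **(LC)** $\nabla_h^2\mathcal E\succeq I/\kappa$.
- **(LS)** $\mathrm{Ent}_\nu(f^2)\le2\kappa\,\mathbb E_\nu\|\nabla f\|^2$ for all bounded Lipschitz $f$.
- **(PI)** $\mathrm{Var}_\nu(f)\le\kappa\,\mathbb E_\nu\|\nabla f\|^2$ for all bounded Lipschitz $f$.
- **(SF)** $\|\mathbb E_q\nabla_v\mathcal E-\mathbb E_\nu\nabla_v\mathcal E\|\le\kappa\sqrt{\mathcal D_F(q\|\nu)}$ for all densities $q$ with finite second moment.

It is standard that (LC) implies (LS) and (LS) implies (PI) (Bakry et al., 2014). Condition (SF) is the bias bound that Bao et al. (2021, Theorem 3) derive from bounded Stein factors, required here for all $q$.

### 2.2 Replacing Depth by Latent Variables

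**Theorem 1.** *(From EBMs to EBLVMs, proof in Appendix C)* Suppose $U$ is a smooth EBM of depth $\Delta$, $T$ is a positive integer and $c$ is a constant. Then there is a smooth EBLVM of depth $1+\Delta/T$ with $\sup\|\nabla_v\mathcal E\|\le\mathrm{poly}$ and

$$\sup_{v\in[0,1]^d}\|\nabla_v\log p(v)+\nabla U(v)\|\le n^{-c}.\tag{2}$$

It can be chosen to have either one of the following properties.

**(a)** It satisfies (LC) with constant $CT^2$.

**(b)** It satisfies (LS) with constant $CT$ and (PI) with constant $C$. Moreover, for every $v$ there is an isotropic Gaussian $q$ for which $\mathcal D_{KL}(q\|p(\cdot|v))$ and $\mathcal D_F(q\|p(\cdot|v))$ are at most $n^{-c}$.

If $U$ only has depth $\infty$, the conclusions hold with an EBLVM of depth $1$ and some $T\le\mathrm{poly}$.

We describe the construction. Cut a circuit for $U$ into $T$ slices, and encode the values of all gates in the first $t$ slices as a unit vector. Let $y_t$ be the component of the rescaled latent variable along this vector. The energy is a chain of links between $y_{t-1}$ and $y_t$, and each link vanishes when both components are small.

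If a link is nonzero, the latent variable is correlated with one of its two codewords. List decoding then produces candidate transcripts. We identify the right one by checking all gates in parallel, and extend it by one slice. Thus the energy needs the depth of only one slice. Under the posterior, however, the chain forces $y_T$ to be large, so the energy can read the output of the whole circuit from $h$.

**Remark:** By Eq. (2), the ratio of the two visible densities lies within $\exp(\pm\sqrt d\,n^{-c})$. The approximation therefore also holds in total variation and KL divergence.

### 2.3 Replacing Latent Variables by Depth

**Theorem 2.** *(From EBLVMs to EBMs, proof in Appendix D)* Suppose a smooth EBLVM has depth $D$ and satisfies a condition of Definition 3 with constant $\kappa$. Then its score has depth $D\sqrt\kappa$ under (LC), depth $D\kappa$ under (LS), and depth $\infty$ under (PI) or (SF).

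The circuit averages independent runs of Langevin dynamics from a fixed Gaussian start. It uses no inference network.

## 3 The Expressive Power of EBLVMs

In this section, we combine the two directions. Let $\mathsf{EBM}(D)$ be the set of smooth EBMs of depth $D$. Let $\mathsf{LC}(D,\kappa)$ be the set of smooth EBMs $U$ such that, for every $c$, Eq. (2) holds for some smooth EBLVM of depth $D$ satisfying (LC) with constant $O(\kappa)$. Define $\mathsf{LS}(D,\kappa)$ and $\mathsf{PI}(D,\kappa)$ in the same way. Define $\mathsf{SF}(D)$ likewise, allowing any polynomial constant.

**Theorem 3.** *(Characterization)* For all $1\le D,\kappa\le\mathrm{poly}$,

$$\mathsf{LC}(D,\kappa)=\mathsf{EBM}(D\sqrt\kappa),\qquad \mathsf{LS}(D,\kappa)=\mathsf{EBM}(D\kappa),\qquad \mathsf{PI}(D,\kappa)=\mathsf{SF}(D)=\mathsf{EBM}(\infty).$$

*Proof.* If $U$ lies in a latent variable class, Theorem 2 and Eq. (2) show that $\nabla U$ has the stated depth. Hence so does $U$.

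Conversely, apply Theorem 1(a) with $T=\lceil\sqrt\kappa\rceil$ for $\mathsf{LC}$, and Theorem 1(b) with $T=\lceil\kappa\rceil$ for $\mathsf{LS}$. For $\mathsf{PI}$, apply (b) with the last sentence of Theorem 1.

This last model also satisfies (SF). Following Guillin et al. (2009), put $u=\sqrt{q/\nu}$. Then (PI) gives

$$\|q-\nu\|_1\le\|u-1\|_{L^2(\nu)}\|u+1\|_{L^2(\nu)}=2\sqrt{\mathrm{Var}_\nu(u)}\le C\sqrt{\mathcal D_F(q\|\nu)},$$

and $\nabla_v\mathcal E$ is bounded by $\mathrm{poly}$. ∎

**Remark:** The equalities need no complexity assumption. We do not prove that the classes grow strictly with $\kappa$, since that would require depth lower bounds for polynomial-size circuits, which are open.

## 4 The Depth of Variational Estimates

In this section, we apply Theorem 1 to inference. Suppose an inference network, its updates and a corrector together produce samples in depth $D_q$. Then VaES is a randomized circuit of depth $D_q+\tilde O(D)$. The next result covers all such circuits, however they were trained.

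**Theorem 4.** *(Limits of amortization)* Suppose $\varphi:\{0,1\}^n\to\{0,1\}$ has circuits of depth $\tilde O(D\sqrt\kappa)$. Then there is a smooth EBLVM of depth $D$, satisfying (LC) with constant $O(\kappa)$, with the following property. If a randomized circuit of depth $D'$ estimates its score with bias at most $1/4$ at every vertex of the cube, then $\varphi$ has circuits of depth $D'+O(\log n)$.

The same holds for (LS) with $D\kappa$ in place of $D\sqrt\kappa$. It holds for (PI) with $D=\kappa=1$ whenever $\varphi$ has circuits of any depth.

*Proof.* Let $\Theta$ be a nondecreasing $C^2$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On $[0,1]^{1+n}$, define

$$U(v_0,v)=-v_0\,\varphi(\mathrm{round}(v))\prod_{i=1}^n\Theta\big(4|v_i-\tfrac12|-1\big).$$

This is a smooth EBM with the depth of $\varphi$, and $-\partial_{v_0}U=\varphi(v)$ at the vertices. Apply Theorem 1 with error at most $1/8$, choosing $T$ as in Theorem 3.

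The $v_0$-coordinate of the estimate has mean within $3/8$ of $\varphi(v)$. It is bounded by $\mathrm{poly}$ because it has $O(\log n)$ bits. Average polynomially many independent copies and compare with $1/2$, which adds depth $O(\log n)$. By Hoeffding's inequality, the error probability is below $2^{-n}$ on each input. Hence one choice of the random bits works for all inputs. ∎

**Remark:** Assume that P is not contained in non-uniform NC. Then some EBLVM with an energy of polylogarithmic depth and Poincaré constant $O(1)$ has no low-bias score estimate of polylogarithmic depth. By Theorem 1(b), a Gaussian variational family is nearly exact for this model. The obstacle is the computation of its mean from $v$, that is, the amortization gap (Cremer et al., 2018).

## 5 Related Work

**Expressive power of latent variables.** Martens et al. (2013) and Reinhart & De les Coves (2026) study what Boltzmann machines can represent efficiently. Pareek & Risteski (2021) relate the size of a variational encoder to the invertibility of the generator. We instead fix the conditioning of the posterior, so that polynomial size always suffices, and determine the depth. To our knowledge, no equality of the type in Theorem 3 was known.

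**Parallel sampling.** Shen & Lee (2019) and Anari et al. (2024) parallelize Langevin dynamics by Picard iteration. The latter obtain $\tilde O(\kappa)$ rounds under (LS) and note that their analysis does not cover (PI). Theorem 4 gives a complexity-theoretic reason for this. Theorem 2 combines their method with the entropy decay of Lu (2026), the coupling of Guillin & Wang (2012), the time averaging of Balasubramanian et al. (2022) and the derandomization of Adleman (1978).

**Oracle lower bounds.** Hidden directions in parallel optimization go back to Nemirovski (1994). Zhou et al. (2024) and Dogariu (2026) prove oracle bounds for parallel sampling. Our convex chain is that of Nesterov (2004), with a flat region as in Woodworth & Srebro (2016). Our nonconvex chain adapts that of Carmon et al. (2020). Its linear rate is suggested by the Polyak–Łojasiewicz lower bound of Yue et al. (2023) and the low-temperature limit of Chewi & Stromme (2024). These lower bounds restrict access to the function, while Theorem 4 allows the estimate to depend arbitrarily on the energy.

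**Verifiable computation.** Linear programming is P-hard (Dobkin et al., 1979), and Kalai & Raz (2016) treat approximate versions under quasi-polynomial reductions. These results do not give the dependence on a condition number. List decoding of encoded witnesses appears in Kumar & Sivakumar (1999), and verifiable paths are embedded in continuous objectives by Hubáček & Yogev (2017). Our decoder is that of Sudan (1997).

## 6 Conclusion

For smooth models of polynomial size on a cube, latent variables multiply the available depth by $\sqrt\kappa$ under strong log-concavity and by $\kappa$ under a log-Sobolev inequality, up to polylogarithmic factors. A Poincaré inequality alone places no limit on this depth. The results concern representation and worst-case inference. Our constructions have a large polynomial overhead in size, and we make no claim that training finds them.

## A Directions That Can Be Decoded in Small Depth

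**Lemma 1.** Suppose $k$ and $1/\rho$ are positive integers, at most $\mathrm{poly}$. There are $N\le\mathrm{poly}$ and a map $\Phi$ of depth $1$ from $\{0,1\}^k$ to the unit sphere of $\mathbb R^N$ with the following property. Given a fixed-point vector $z$, a circuit of depth $\tilde O(1)$ outputs a list containing every $x$ with $|\langle z,\Phi(x)\rangle|>\rho\|z\|$.

*Proof.* Take a prime $\ell$ with $(12k/\rho^3)^2\le\ell\le\mathrm{poly}$. Let $P_x\in\mathbb F_\ell[X]$ be the polynomial of degree below $k$ with coefficient vector $x$. Put $N=\ell^2$ and

$$\Phi(x)=\ell^{-1/2}\sum_{a\in\mathbb F_\ell}e_{(a,P_x(a))}.$$

For $z\ne0$, let $S=\{(a,b):4\ell z_{ab}^2\ge\rho^2\|z\|^2\}$, so $|S|\le4\ell/\rho^2$. Suppose $|\langle z,\Phi(x)\rangle|>\rho\|z\|$. Coordinates outside $S$ contribute at most $\rho\|z\|/2$ to this inner product. By the Cauchy–Schwarz inequality, more than $\rho^2\ell/4$ points of the graph of $P_x$ lie in $S$.

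Let $s=\lceil2\sqrt\ell/\rho\rceil$. Since $(s+1)^2>|S|$, some nonzero $Q(X,Y)$ of degree at most $s$ in each variable vanishes on $S$. Finding $Q$ amounts to finding a nonzero kernel vector of a matrix over $\mathbb F_\ell$. This takes polynomial size and polylogarithmic depth (Borodin et al., 1982; Mulmuley, 1987). The polynomial $Q(X,P_x(X))$ has degree at most $sk\le\rho^2\ell/4$ and more roots than that, so it is zero.

Let $j\ge0$ be least such that $(\partial_Y^{j+1}Q)(X,P_x(X))\ne0$. It exists because $1\le\deg_YQ<\ell$. This polynomial has degree below $\ell$, so it is nonzero at some $a\in\mathbb F_\ell$. Thus $P_x$ is a root of $\partial_Y^jQ$, and $b=P_x(a)$ is a simple root of $\partial_Y^jQ(a,\cdot)$.

Newton's iteration in $\mathbb F_\ell[X]/(X-a)^k$, started at $b$, recovers $P_x$ in $\lceil\log_2k\rceil$ steps. Each step consists of products and an inversion of truncated power series, which take polylogarithmic depth. We try all triples $(j,a,b)$ in parallel. ∎

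## B Two Latent Chains

Let $\Theta$ be the step function from the proof of Theorem 4. We fix three more $C^2$ functions.

- $g(s)=\Theta(8s-1)$, which is $0$ for $s\le1/8$ and $1$ for $s\ge1/4$.
- $\psi$ vanishes on $(-\infty,2]$, and $\psi''$ is the tent of height $1$ supported on $[2,4]$. Thus $\psi$ is convex, $0\le\psi'\le1$ and $\psi(8)=5$.
- $\sigma$ is nonnegative, with $0\le\sigma'\le1$, $\sigma'=1$ on $[-1,2]$ and $\sigma'=0$ outside $[-2,3]$.

Put $\tau=1/(16T)$ and $y_0=1$. For $w\in[0,1]$ and $y\in\mathbb R^T$, the two chains are

$$\text{(a)}\qquad\mu=\tau^2,\qquad H_w(y)=w\tau^2\sum_{t=1}^T\psi\Big(\frac{y_{t-1}-y_t}{\tau}\Big),$$

$$\text{(b)}\qquad\mu=1,\qquad H_w(y)=-\sum_{t=1}^T\lambda_t\,g(y_{t-1})\,\sigma(y_t),\qquad\lambda_t=\Theta(Tw-t+1).$$

We call the summands *links*. In both chains $H_0=0$, and

$$\text{link }t\text{ vanishes whenever }|y_{t-1}|\le\tau\text{ and }|y_t|\le\tau.\tag{3}$$

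Let $R=C_0T^2$ for a large absolute integer $C_0$, and let $\chi(z)=1-\Theta(\|z\|/R-1)$ on $\mathbb R^M$. This cutoff equals $1$ for $\|z\|\le R$ and $0$ for $\|z\|\ge2R$. It satisfies $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$.

For $h\in\mathbb R^M$, put $z=h/\sqrt\beta$, and let $y_1,\dots,y_T$ be the components of $z$ along $T$ orthonormal vectors. Define

$$W(h;w,a)=\frac\mu2\|h\|^2+\chi(z)\big(\beta H_w(y)+a\,g(y_T)\big),\qquad\nu\propto e^{-W}.\tag{4}$$

We call $(w,a)$ *admissible* if $|a|\le A$ and either $a=0$ or $w=1$. In the next two lemmas, $T,M,A,1/\epsilon\le\mathrm{poly}$, the pair $(w,a)$ is admissible, and $\beta$ is a sufficiently large polynomial that does not depend on $(w,a)$.

**Lemma 2.** For chain (a), $(\mu/2)I\preceq\nabla^2W\preceq5I$. If $w=1$, then $\nu\big(\chi(z)g(y_T)\ne1\big)\le\epsilon$.

*Proof.* As a function of $z$, the chain satisfies

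$$0\le H_w\le1+\|z\|,\qquad\|\nabla H_w\|\le1,\qquad0\preceq\nabla^2H_w\preceq4I.$$

By the product rule, $\nabla_h^2W$ differs from $\mu I+\chi\nabla_z^2H_w$ by at most $C/R+CA/\beta\le\mu/2$ in operator norm. This proves the first claim.

Now let $G(z)=\frac\mu2\|z\|^2+\chi H_1$, so that $|W-\beta G|\le A$. All links vanish at $y_t=1-2\tau t$, so $\min G\le\mu T/2$. Since $\nabla^2G\preceq5I$,

$$\int e^{-W}dh\ge e^{-A-\beta\mu T/2}(2\pi/5)^{M/2}.$$

If $\chi(z)g(y_T)\ne1$, then either $\|z\|>R$, or $\|z\|\le R$ and $y_T<1/4$. In the second case the differences $y_{t-1}-y_t$ average at least $8\tau$, and Jensen's inequality gives $H_1\ge5\mu T$. In both cases $G\ge\mu T+\mu\|z\|^2/4$. Integrating this bound, the probability is at most

$$e^{2A-\beta\mu T/2}(10/\mu)^{M/2}\le\epsilon.\qquad∎$$

**Lemma 3.** For chain (b), $\|\nabla^2W\|\le C$, and $\nu$ has Poincaré constant at most $2$ and log-Sobolev constant at most $CT$. Some $q=\mathcal N(h^*,I)$ satisfies $\mathcal D_{KL}(q\|\nu)\le\epsilon$ and $\mathcal D_F(q\|\nu)\le\epsilon$. If $w=1$, then $\nu\big(\chi(z)g(y_T)\ne1\big)\le\epsilon$.

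*Proof.* We have $|H_w|\le CT$ and $\|\nabla H_w\|\le C\sqrt T$. The Hessian in $y$ is tridiagonal with bounded entries. The product rule gives $\|\nabla^2W\|\le C$.

*Step 1: the landscape.* Note that $\lambda_{t+1}>0$ implies $\lambda_t=1$, and set $\lambda_{T+1}=0$. Let $z^*$ have components $y=\lambda$ and no orthogonal part. Put $h^*=\sqrt\beta z^*$ and $G=\frac12\|z\|^2+\chi H_w$. For $\|z\|\le R$,

$$\partial_{y_t}G=y_t-\lambda_tg(y_{t-1})\sigma'(y_t)-\lambda_{t+1}g'(y_t)\sigma(y_{t+1}).$$

If $\|y-\lambda\|_\infty\le1/2$, this equals $y_t-\lambda_t$ for every $t$, so $\nabla G=z-z^*$. Otherwise, let $t$ be the first index with $|y_t-\lambda_t|>1/2$. Then $\lambda_tg(y_{t-1})=\lambda_t$, and there are two cases.

- If $y_t>\lambda_t+1/2$, then $g'(y_t)=0$, so $\partial_{y_t}G\ge y_t-\lambda_t>1/2$.
- If $y_t<\lambda_t-1/2$, then $\partial_{y_t}G\le y_t-\lambda_t\sigma'(y_t)$. The right side equals $y_t-\lambda_t$ when $y_t\ge-1$, and is below $-1$ otherwise. So $\partial_{y_t}G<-1/2$.

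For $\|z\|>R$ we have $\|\nabla G\|\ge R-C\sqrt T\ge1$. Hence $\|\nabla G\|\ge\min(\|z-z^*\|,1/2)$ everywhere.

Let $B=\{h:\|h-h^*\|\le\sqrt\beta/2\}$. By admissibility, the term $a\chi g$ is constant on $B$. Elsewhere its gradient in $h$ has norm at most $CA/\sqrt\beta$. Therefore $W=\frac12\|h-h^*\|^2+F+\text{const}$, where

$$F=0\text{ on }B,\qquad\|\nabla F\|\le C\sqrt{T\beta},\qquad\|\nabla W\|\ge\frac{\sqrt\beta}4\ \text{ if }\ \|h-h^*\|\ge\frac{\sqrt\beta}4.\tag{5}$$

Since $|F|\le C\sqrt{T\beta}\,\|h-h^*\|$ and $\|h-h^*\|\le\|\nabla W\|+\|\nabla F\|$, we also get

$$|F|+\|\nabla F\|^2\le CT\,\|\nabla W\|^2\,\mathbf 1_{B^c}.\tag{6}$$

*Step 2: the mass outside $B$.* We use a standard Lyapunov argument. Expanding $\mathbb E_\nu\|\nabla u-\frac12u\nabla W\|^2\ge0$ and integrating by parts gives, for bounded Lipschitz $u$,

$$\mathbb E_\nu\big[u^2\big(\tfrac14\|\nabla W\|^2-\tfrac12\operatorname{Tr}\nabla^2W\big)\big]\le\mathbb E_\nu\|\nabla u\|^2.$$

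Take $u=\zeta f$, where $\zeta\in[0,1]$ vanishes for $\|h-h^*\|\le\sqrt\beta/4$, equals $1$ outside $B$, and is $(4/\sqrt\beta)$-Lipschitz. We have $\operatorname{Tr}\nabla^2W\le CM$. For large $\beta$, Eq. (5) shows that the bracket is at least $\frac18\|\nabla W\|^2$ on the support of $\zeta$. Writing $\mathcal I=\mathbb E_\nu\|\nabla f\|^2$, we obtain

$$\frac\beta{16}\,\mathbb E_\nu[f^2\mathbf 1_{B^c}]\le\mathbb E_\nu\big[f^2\|\nabla W\|^2\mathbf 1_{B^c}\big]\le16\,\mathcal I+\frac{256}\beta\,\mathbb E_\nu f^2.\tag{7}$$

With $f=1$, this gives $\nu(B^c)\le C/\beta^2$. When $w=1$ we have $\chi g=1$ on $B$, so the last claim of the lemma follows.

*Step 3: the Poincaré inequality.* Shift $f$ so that $\mathbb E_\nu[f\mathbf 1_B]=0$. The restriction of $\nu$ to $B$ is a unit Gaussian on a convex set, which has Poincaré constant at most $1$. So $\mathbb E_\nu[f^2\mathbf 1_B]\le\mathcal I$. Together with Eq. (7), this gives $\mathrm{Var}_\nu(f)\le\mathbb E_\nu f^2\le2\mathcal I$.

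*Step 4: the log-Sobolev inequality.* Write $\nu=e^{-F}q/Z$ with $q=\mathcal N(h^*,I)$. Then $Z=q(B)/\nu(B)\le1+C/\beta^2$. Suppose $\mathbb E_\nu f^2=1$. The Gaussian log-Sobolev inequality, applied to $fe^{-F/2}/\sqrt Z$, gives

$$\begin{aligned}\mathrm{Ent}_\nu(f^2)&=\mathcal D_{KL}(f^2\nu\|q)+\mathbb E_\nu[f^2F]+\log Z\\&\le4\mathcal I+\mathbb E_\nu\big[f^2(\|\nabla F\|^2+|F|)\big]+\log Z\le CT\,\mathcal I+1.\end{aligned}$$

The last step uses Eqs. (6) and (7). By homogeneity, $\mathrm{Ent}_\nu(f^2)\le CT\,\mathcal I+\mathbb E_\nu f^2$ for all $f$. Rothaus' inequality (Bakry et al., 2014) states that

$$\mathrm{Ent}_\nu(f^2)\le\mathrm{Ent}_\nu\big((f-\mathbb E_\nu f)^2\big)+2\mathrm{Var}_\nu(f).$$

With Step 3, the right side is at most $(CT+6)\mathcal I$.

*Step 5: the Gaussian approximation.* By Eq. (5),

$$\mathbb E_q\big[|F|+\|\nabla F\|^2\big]\le CT\,\mathbb E_q\big[\|h-h^*\|^2\mathbf 1_{B^c}\big]\le CTM^2/\beta.$$

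Hence $\mathcal D_{KL}(q\|\nu)=\mathbb E_qF+\log Z$ and $\mathcal D_F(q\|\nu)=\frac12\mathbb E_q\|\nabla F\|^2$ are at most $\epsilon$. ∎

## C Proof of Theorem 1

*Step 1: localization.* A transcript depends discontinuously on $v$. We therefore use several grids and switch each one off near its walls.

Let $J\in(d,2d]$ and $1/\eta$ be powers of two. For $0\le j<J$, grid $j$ has walls at $\eta(\mathbb Z+j/J)$ in each coordinate. Let $\delta_{ij}$ be $8J/\eta$ times the distance from $v_i$ to these walls. For each $i$, at most one $j$ has $\delta_{ij}<4$. Since $J>d$, some $j$ has $\delta_{ij}\ge4$ for all $i$. Define

$$w_j=\prod_i\Theta(\delta_{ij}-1),\qquad b_j=\prod_i\Theta(\delta_{ij}-2),\qquad\omega_j=\frac{b_j}{\sum_lb_l}.$$

The denominator is at least $1$. These functions are $C^2$, because each factor is locally constant at the kinks of $\delta_{ij}$. Moreover, $w_j=\omega_j=0$ near the walls of grid $j$, and $\omega_j>0$ implies $w_j=1$. Finally, $\|\nabla\omega_j\|\le(2d)^C/\eta$.

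Let $x_j(v)$ be the lower corner of the cell of grid $j$ that contains $v$, clipped to the cube. Fix a circuit $\mathcal C$ of depth $\Delta'=\tilde O(\Delta)$ that returns $\hat U(x)$ and $\hat U'(x)$ within $\eta^2$ of $U(x)$ and $\nabla U(x)$ at all such corners. In the case of depth $\infty$, take any such circuit and put $T=\Delta'$. Set

$$U_j(v)=\hat U(x_j)+\langle\hat U'(x_j),v-x_j\rangle,\qquad a_j=\omega_jU_j.$$

Each $a_j$ is $C^2$. Inside cells, Taylor's theorem gives $|U_j-U|\le\mathrm{poly}\cdot\eta^2$ and $\|\nabla U_j-\nabla U\|\le\mathrm{poly}\cdot\eta$, with polynomials independent of $\eta$. Since $\sum_j\omega_j=1$,

$$\Big\|\sum_j\nabla a_j-\nabla U\Big\|=\Big\|\sum_j\big((U_j-U)\nabla\omega_j+\omega_j(\nabla U_j-\nabla U)\big)\Big\|\le\tfrac12n^{-c}\tag{8}$$

for a suitable $\eta\ge1/\mathrm{poly}$. Fix this $\eta$, and let $1\le A\le\mathrm{poly}$ bound all $|a_j|$ and $\|\nabla a_j\|$. Every pair $(w_j(v),a_j(v))$ is admissible.

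*Step 2: the energy.* Cut $\mathcal C$ into $T$ consecutive slices of depth at most $\lceil\Delta'/T\rceil$, and let $k$ be its number of gates. The transcript $\mathrm{tr}_t(x)\in\{0,1\}^k$ lists the values on input $x$ of all gates in the first $t$ slices, with zeros elsewhere.

Apply Lemma 1 with $\rho=\tau/(2R)$, and let $M=TN$. For $z=(z_1,\dots,z_T)\in(\mathbb R^N)^T$, put

$$y_t=\langle z_t,\Phi(\mathrm{tr}_t(x))\rangle.$$

These are components along orthonormal vectors. Let $W_x$ be the function in Eq. (4) with these components, using chain (a) or (b) for the corresponding part of the theorem. Choose $\beta$ as in Lemma 2 or 3 with $\epsilon=n^{-c}/(2JA)$.

By rotation invariance, the free energy $\mathcal F(w,a)=-\log\int e^{-W_x(h;w,a)}dh$ does not depend on $x$. We use one latent block $h^j\in\mathbb R^M$ for each grid, and define

$$\mathcal E(v,h)=\sum_{j=0}^{J-1}\Big[W_{x_j(v)}\big(h^j;w_j(v),a_j(v)\big)-\mathcal F\big(w_j(v),0\big)\Big].\tag{9}$$

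*Step 3: regularity and the posterior.* The non-quadratic part of $W$ is supported on $\|z\|\le2R$. It is polynomially bounded, together with its first two derivatives in $(h,w,a)$. Differentiating under the integral shows that $\mathcal F(\cdot,0)$ and its first two derivatives are polynomially bounded too.

Near a wall of grid $j$ we have $w_j=a_j=0$, so the $j$-th summand does not depend on $x_j$ there. Hence $\mathcal E$ is $C^2$, with $\|\nabla^2\mathcal E\|$ and $\|\nabla_v\mathcal E\|$ at most $\mathrm{poly}$. Its value and gradient at the origin are also at most $\mathrm{poly}$. For the second moment, integration by parts gives

$$M=\mathbb E_\nu\langle h,\nabla W\rangle\ge\mu\,\mathbb E_\nu\|h\|^2-\mathrm{poly}\cdot\mathbb E_\nu\|h\|.$$

The posterior is a product of $J$ measures covered by Lemma 2 or 3. The constants in (LC), (LS) and (PI) are preserved by products, and both divergences add. Rescaling $h$ by an absolute constant makes $\|\nabla_h^2\mathcal E\|\le1$. This gives a smooth EBLVM with property (a) or (b).

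*Step 4: the score.* Let $r(a)=\mathcal F(1,a)-\mathcal F(1,0)$. By Lemmas 2 and 3,

$$r'(a)=\mathbb E_\nu[\chi(z)g(y_T)]\in[1-\epsilon,1]\qquad\text{for }|a|\le A.$$

For an admissible pair, $\mathcal F(w,a)-\mathcal F(w,0)=r(a)$. Thus $-\log p(v)=\sum_jr(a_j(v))+\text{const}$. Its gradient is within $JA\epsilon=n^{-c}/2$ of $\sum_j\nabla a_j$. Together with Eq. (8), this proves Eq. (2).

*Step 5: the depth.* Given $(v,h)$, first compute all $x_j$, $w_j$ and $\omega_j$. In parallel over $j$ and $t$, run the decoder of Lemma 1 on the $t$-th part of $h^j$.

We test each candidate by checking that every gate in the first $t$ slices agrees with its listed predecessors or input bits, and that all other entries are zero. This takes depth $O(\log n)$, and only $\mathrm{tr}_t(x_j)$ can pass. If $\chi(z)\ne0$ and $|y_t|>\tau$, then $|y_t|>\rho\|z_t\|$, so this transcript is found.

Now consider link $t$. Suppose that $t=1$, or that transcript $t-1$ or transcript $t$ was found. Then we obtain both transcripts by evaluating or erasing one slice, and we compute $y_{t-1}$, $y_t$ and the link. Otherwise, Eq. (3) shows that the product of $\chi$ and the link is zero.

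Similarly, if transcript $T$ was found, it contains the outputs of $\mathcal C$, which give $a_j(v)$. Otherwise $\chi(z)g(y_T)=0$, and $a_j(v)$ is not needed.

All links are handled in parallel. What remains is arithmetic and the evaluation of polynomially Lipschitz functions of one variable, including $\mathcal F(\cdot,0)$. Such functions are lookup tables on $O(\log n)$ bits. At any inverse-polynomial accuracy, the total depth is $O(\lceil\Delta'/T\rceil)+\tilde O(1)$. ∎

## D Proof of Theorem 2

Fix $v$ and an accuracy $\epsilon\ge1/\mathrm{poly}$. Put $V=\mathcal E(v,\cdot)$, $\nu=p(\cdot|v)$ and $f=-\nabla_v\mathcal E(v,\cdot)$. All bounds below are uniform in $v$.

Under (LS), (PI) or (SF), let $Z_t=X_t$ solve

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t.$$

Under (LC), let $\gamma=\kappa^{-1/2}$, and let $Z_t=(X_t,\xi_t)$ solve

$$dX_t=\xi_t\,dt,\qquad d\xi_t=-\big(\nabla V(X_t)+\gamma\xi_t\big)\,dt+\sqrt{2\gamma}\,dB_t.$$

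The invariant law $\bar\nu$ is $\nu$ in the first case and $\nu\otimes\mathcal N(0,I)$ in the second. Start from $X_0\sim\mathcal N(0,I/2)$ and an independent $\xi_0\sim\mathcal N(0,I)$. Let $\mu_t$ be the law of $Z_t$.

*Step 1: initialization and moments.* Half of the mass of $\nu$ lies in a ball of polynomial radius about the origin. Also $|V(h)-V(0)|\le\mathrm{poly}\cdot\|h\|+\|h\|^2/2$. It follows that $\int e^{-V}\le e^{-V(0)+\mathrm{poly}}$, and then that $\mu_0\le e^\Lambda\bar\nu$ for some $\Lambda\le\mathrm{poly}$.

For the first dynamics, put $I_t=2\mathcal D_F(\mu_t\|\nu)$. Entropy dissipation gives $\int_0^\infty I_t\,dt\le\Lambda$. Moreover,

$$\frac d{dt}\mathbb E\|X_t\|^2=-2\,\mathbb E\Big\langle X_t,\nabla\log\frac{\mu_t}\nu(X_t)\Big\rangle\le2\sqrt{I_t\,\mathbb E\|X_t\|^2}.$$

Hence $\mathbb E\|Z_t\|^2\le\mathrm{poly}\cdot(1+t)$. For the second dynamics, the same bound follows from $\mathcal D_{KL}(\mu_t\|\bar\nu)\le\Lambda$ and Talagrand's inequality for the strongly log-concave law $\bar\nu$.

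*Step 2: the running time.* Under (LS), $\mathcal D_{KL}(\mu_t\|\nu)\le\Lambda e^{-2t/\kappa}$. Under (PI), the chi-squared divergence is at most $e^{\Lambda-2t/\kappa}$ (Bakry et al., 2014).

Under (LC), we use the following case of Lu (2026, Theorem 2.3, with $\Gamma=1$ and $\theta=1/12$). Suppose $V$ is $C^\infty$, $\nabla^2V\succeq I/\kappa$, and each derivative of order at least two is bounded. Then

$$\mathcal D_{KL}(\mu_t\|\bar\nu)\le\tfrac{13}{11}\,e^{-t/(26\sqrt\kappa)}\,\mathcal D_{KL}(\mu_0\|\bar\nu).$$

Gaussian mollifications of our $V$ meet these assumptions, and they converge uniformly together with their gradients. By lower semicontinuity of the KL divergence, the bound holds for $V$ itself.

In these three cases, the total variation distance decays exponentially. Since $f$ grows at most linearly, Step 1 and the Cauchy–Schwarz inequality give

$$\|\mathbb Ef(X_t)-\mathbb E_\nu f\|\le\epsilon\tag{10}$$

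at an integer time $t=K$. Here $K=O(\sqrt\kappa\log n)$ under (LC), $K=O(\kappa\log n)$ under (LS), and $K\le\mathrm{poly}$ under (PI).

Under (SF), take $t$ uniformly at random in $[0,K]$. The bias is at most $\frac\kappa K\int_0^K\sqrt{I_s}\,ds\le\kappa\sqrt{\Lambda/K}$. So Eq. (10) again holds with $K\le\mathrm{poly}$.

*Step 3: one unit of time in small depth.* Both dynamics have additive noise $\Sigma\,dB_t$ and a $3$-Lipschitz drift $b$. Let $R,1/\delta\le\mathrm{poly}$, and start at a point $z$ with $\|z\|\le R$. By the standard strong error bound, the Euler scheme with $L\le\mathrm{poly}$ steps ends within $\delta/2$ of the solution at time $1$, with probability at least $1-\delta/2$. Its path is the fixed point of

$$Y_i\mapsto z+\frac1L\sum_{l<i}b(Y_l)+\Sigma B_{i/L},\qquad0\le i\le L.$$

This map is a $\frac12$-contraction in the norm $\max_ie^{-6i/L}\|Y_i\|$. Hence $O(\log n)$ iterations suffice, and errors from rounding and gradient evaluation grow by at most a constant factor. The iterates are polynomially bounded whenever the Brownian path is.

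Each iteration needs one parallel round of gradients and prefix sums. Given the rounded Brownian increments, a circuit of depth $\tilde O(D)$ therefore returns a point within $\delta$ of the solution, with probability at least $1-\delta$. The same applies to a shorter time interval.

*Step 4: joining the units.* Let $P$ be the transition kernel over unit time. We claim that

$$\|P(z,\cdot)-P(z',\cdot)\|_{TV}\le C\kappa^{1/4}\|z-z'\|.\tag{11}$$

For the first dynamics, add $(1-s)(z'-z)$ to the path started at $z$. For the second, add $(u(s),\dot u(s))$, where $u$ is the cubic with $(u,\dot u)(0)=z'-z$ and $(u,\dot u)(1)=0$. The new path starts at $z'$ and has the same endpoint as the old one. It solves the same equation with an extra drift of norm at most $C\|z-z'\|$, which acts only on the noisy coordinates. Girsanov's theorem and Pinsker's inequality give Eq. (11).

Apply the circuit of Step 3 repeatedly. If $t$ is not an integer, do the fractional interval first. The first interval is compared with the exact process directly, using the same Brownian path.

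Suppose the computed state is within $\delta$ of the exact state and has norm at most $R$. By Eq. (11), the exact transitions from these two points can be coupled to agree, except with probability $C\kappa^{1/4}\delta$. Step 3 then restores distance at most $\delta$, except with probability $\delta$.

By Step 1 and Markov's inequality, the final computed position $\hat X$ is within $\delta$ of $X_t$, except with probability

$$(K+1)\big(C\kappa^{1/4}\delta+\mathrm{poly}/R^2\big).$$

The polynomial here does not depend on $R$ or $\delta$. So this probability can be made any inverse polynomial.

*Step 5: averaging.* Clip the coordinates of $f$ at a polynomial level that changes $\mathbb Ef(X_t)$ by at most $\epsilon$. This is possible by Step 1. Then choose $R$ and $\delta$ so that the computed clipped value at $\hat X$ has mean within $3\epsilon$ of $\mathbb E_\nu f$, which is the score.

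Average polynomially many independent runs in parallel. There are at most $2^{\mathrm{poly}}$ fixed-point inputs $v$. By Hoeffding's inequality and a union bound, one choice of initial points, times and Brownian increments gives error at most $4\epsilon$ on all of them. We fix this choice in the circuit. Its size is polynomial and its depth is $\tilde O(DK)$. ∎
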